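# DTA: Deadline Task Allocation for Near-Optimal Waste-Free Distributed Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step of distributed training often needs $B$ interchangeable tasks from $n$ workers with random, heterogeneous computation times. We ask how quickly these tasks can be collected if none may be wasted. Existing methods fix the allocation before each round. We show that even the best such allocation can be $\Omega(\sqrt{\ln B})$ times slower than a waste-free policy that reacts during the round. We then introduce DTA (Deadline Task Allocation), which comes within a factor $1+O(\varepsilon)$ of the best fully adaptive policy. It launches exactly $B$ tasks and needs only samples of the computation times. Its running time is polynomial in $n$ and $B$, with an exponent independent of $\varepsilon$. The guarantee covers all distributions with increasing failure rate on average, as well as lognormal distributions of bounded shape. The proof shows that a deadline rule can dispatch all but a bounded number of the tasks, whatever the size of the cluster. For arbitrary distributions with finite means, we give an explicit formula that determines the optimal time within a factor $3+2\sqrt2$.

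## 1 Introduction

We study the task allocation problem of Maranjyan, Saad, Richtárik and Orabona (2025). An iterative method, such as minibatch SGD, runs on $n$ workers under the following conditions:

- A round ends when $B$ interchangeable tasks are done.
- The workers run in parallel, and each handles its own tasks in sequence.
- The duration of a task is random, with an unknown distribution that depends on the worker.

Greedy Task Allocation (GTA) occupies every worker until $B$ results have arrived and discards the unfinished work. It is fast, but most of its computation may be lost. Maranjyan et al. set the goal of minimizing the expected duration of a round with no such loss. Their method, ATA, learns how many tasks to give each worker. It approaches the best fixed allocation within a factor $1+4\eta\ln B$, where $\eta$ bounds the ratio of a worker's sub-exponential norm to its mean.

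Avoiding waste does not require a fixed allocation. A server can hold tasks back, observe which workers finish, and still launch only $B$ tasks. The best such policy is the solution of the problem as originally motivated. It is hard to describe, because its state records which workers are busy and for how long. Our aim is to approximate it efficiently.

### 1.1 A Motivating Example: The Cost of Fixing the Allocation

The two benchmarks differ by an unbounded factor, even for identical workers with light tails.

**Proposition 1.1** (Proof in Appendix A.1). *Let $m\ge1$ be an integer, $n=2m\lceil e^{m^2}\rceil$ and $B=2mn$. Suppose every task takes time $\min\{\mathrm{Exp}(1),m\}$. Some waste-free policy has expected completion time at most $3m$, while every fixed allocation has expected completion time at least $m^2/2$.*

Here $\eta=O(1)$, and the ratio is $\Omega(\sqrt{\ln B})$. No improvement in learning fixed allocations can remove this loss.

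### 1.2 Contributions

Our main result, Theorem 4.2, is an efficient approximation scheme against the best fully adaptive waste-free policy. It holds for any number of heterogeneous workers under a regularity assumption met by the usual models of computation time. Neither the batch size nor the ban on waste is relaxed. Corollary 4.3 obtains the same factor online.

The scheme rests on Theorem 5.1, an inequality that compares any adaptive policy with a decentralized deadline rule. It implies that the number of tasks needing central decisions can be bounded independently of $n$ and $B$.

Without regularity, Theorem 4.1 gives a simple policy within a factor $3+2\sqrt2<5.83$ of the adaptive optimum. It assumes only finite means.

## 2 Related Work

GTA is the collection rule of Rennala SGD (Tyurin and Richtárik, 2023). Begunov et al. (2026) sharpened the regret analysis of ATA and extended it to nonstationary times. Their factor is $1+4\varphi\ln\min\{n,B\}$ for a parameter $\varphi\le\eta$, and it tends to one as $B$ grows on a fixed cluster. Their benchmark is still a fixed allocation.

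The closest classical work is by Coffman, Flatto, Garey and Weber (1987). They study our adaptive problem with known exponential distributions. They find optimal threshold rules for two and three workers and conjecture similar rules for more. For general $n$ they use Bellman equations, whose states include the set of busy workers. Weber (1982) treats identical machines with monotone hazard rates. We know of no earlier approximation scheme for our problem with an unbounded number of heterogeneous workers, even for exponential times.

In stochastic load balancing, Kleinberg, Rabani and Tardos (2000) and Gupta et al. (2021) give constant-factor approximations to the best fixed assignment. The latter also exhibit an unbounded adaptivity gap, using highly skewed Bernoulli sizes. Eberle et al. (2025) compete with adaptive assignments. Their ratio is $O(1)$ on related machines and $O(\log n/\log\log n)$ on unrelated machines; see Alemán Espinosa et al. (2026) for a recent account. That model permits distinct jobs and reveals a job's size once it is assigned. In ours, a duration is learned only by waiting.

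We use several known ideas. Theorem 4.1 combines list scheduling (Graham, 1966) with the separation of exceptional sizes used by Kleinberg et al. Lemma D.2 adapts the coordinatewise argument of Block and Savits (1976). Our planner is the sparse sampling algorithm of Kearns, Mansour and Ng (2002). The new ingredient is the reduction to a planning problem with boundedly many moves and actions.

## 3 Problem Setup

### 3.1 Task Allocation Protocol

The $u$-th task of worker $i$ takes time $X_i^{(u)}>0$. These variables are independent, and those of worker $i$ have law $\nu_i$ and finite mean $\mu_i$. Write

$$G_i(x)=\mathbb P(X_i>x),\qquad q_i(\lambda)=\min\{x:G_i(x)\le\lambda\}.$$

A *policy* launches exactly $B$ tasks, each on an idle worker, and never interrupts one. It observes completions as they happen. It may wait and randomize. The time of the last completion is denoted by $C$.

Number the tasks in launch order. The policy's random bits and the first $j-1$ durations determine the start time and worker of task $j$. Conditionally on these data, its duration has that worker's law. We call this property *freshness*.

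### 3.2 Modeling Assumptions

Fix $\varepsilon\in(0,1/10]$ and put $\rho=1+\varepsilon$.

**Assumption 3.1.** There are $\beta,\tau\in(0,1/2]$ such that, for every worker $i$ and every $x>0$,

$$G_i(\rho x)\le G_i(x)-\beta\,G_i(x)\bigl(1-G_i(x)\bigr),\tag{R1}$$

$$G_i(\rho x)\le\varepsilon^2G_i(x)\quad\text{whenever }G_i(x)\le\tau.\tag{R2}$$

The first condition excludes long gaps inside the support. The second requires the far tail to decay quickly. The workers may have different shapes and arbitrarily different means.

A law has *increasing failure rate on average* (IFRA) if $G(bx)\le G(x)^b$ for all $b\ge1$ and $x>0$. This class contains the constants and all log-concave densities on $(0,\infty)$ (Barlow and Proschan, 1975). Examples are the exponential, uniform and half-normal laws, and the Gamma and Weibull laws with shape at least one.

**Proposition 3.2** (Proof in Appendix A.2). *For every $\varepsilon$, Assumption 3.1 holds for all IFRA laws with $\beta=\varepsilon$ and $\tau=\varepsilon^{2/\varepsilon}$. It holds for all lognormal laws with shape $\sigma\le\sigma_0$, with parameters depending only on $\varepsilon$ and $\sigma_0$. It is preserved by positive scaling and by adding a nonnegative constant.*

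Thus all five families simulated by Maranjyan et al. (2025) are covered.

Below, a *constant* is a number computable from $(\varepsilon,\beta,\tau)$ alone. The notation $O(\cdot)$ hides only absolute numerical factors.

### 3.3 Objective of the Allocation Algorithm

Let $\mathrm{OPT}$ be the infimum of $\mathbb E[C]$ over all policies, including those that know the laws $\nu_i$. Let $\mathcal C_K$ be a learner's expected total time over $K$ independent rounds. We seek

$$\mathcal C_K\le(1+O(\varepsilon))\,K\cdot\mathrm{OPT}+o(K),$$

with computation polynomial in $n$ and $B$. A fixed allocation is a policy, so this also gives the factor $1+O(\varepsilon)$ against the benchmark of ATA.

## 4 Deadline Task Allocation

We first estimate $\mathrm{OPT}$ within an absolute factor. We then describe the two parts of DTA, which are a deadline rule and a small planning problem.

### 4.1 A Proxy for the Optimal Time

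Let $\theta_i$ be the unique solution of $\mathbb E(X_i-\theta)_+=\theta/B$. For a nonempty set $I$ of workers, define

$$\Theta(I)=2\max_{i\in I}\theta_i+B\Bigl(\sum_{i\in I}\frac1{\mu_i}\Bigr)^{-1}.$$

A minimizer is found by sorting the workers by $\theta_i$ and checking the prefixes. *List Task Allocation*, LTA$(I)$, gives a task to each idle worker in $I$ for as long as unlaunched tasks remain.

**Theorem 4.1** (Proof in Appendix A.3). *For arbitrary laws with finite means, LTA$(I)$ completes any batch of at most $B$ tasks in expected time at most $\Theta(I)$. Moreover,*

$$\mathrm{OPT}\le\min_I\Theta(I)\le(3+2\sqrt2)\,\mathrm{OPT}.$$

### 4.2 The Deadline Rule

Given a deadline $d>0$ and margins $x_i>0$, worker $i$ receives the *window*

$$v_i=\rho(d-x_i).$$

Starting at time zero, it runs tasks back to back and starts a new one whenever the time is at most $v_i$. It runs at most $B$ tasks, and none if $v_i<0$. Put

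$$S_{i,u}=\sum_{k=1}^uX_i^{(k)},\qquad N_i(t)=\#\{u\ge0:S_{i,u}\le t\}.$$

The finishing time of worker $i$, the number of window tasks, and the *risk* of the margins are

$$Z_i=S_{i,\min\{N_i(v_i),B\}},\qquad W=\sum_i\min\{N_i(v_i),B\},\qquad Q=\sum_i\mathbb P(Z_i>\rho d).$$

DTA chooses the margins from empirical quantiles $\hat q_i$. Let $\lambda_0$ be the constant of Theorem 5.1, let $\lambda_j=2^{-j}\lambda_0$, and let $J$ be the least $j\ge0$ with $8nB\lambda_j\le1$. Worker $i$ is *at level $j$* if $x_i=\hat q_i(2\lambda_j)$.

Begin with all workers at level $J$. Move them one at a time to level $J-1$, then to level $J-2$, and so on down to level $0$. This gives a chain of $nJ+1$ margin vectors. Select the first whose estimated risk is at least $\Lambda+1$, where $\Lambda=256/\varepsilon^2$. If there is none, select the last.

### 4.3 The Residual Game

The server may add a bounded number of *extra* tasks to the windows. With $M_0$ from Theorem 5.1 and $A$ from Lemma D.1, set

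$$M=\Bigl\lceil2M_0+\frac4{\varepsilon\lambda_0}\Bigr\rceil,\qquad \Delta=\frac\varepsilon M,\qquad T=\Delta\Bigl\lceil\frac{18AM}{\varepsilon^3\Delta}\Bigr\rceil.$$

Time is measured in a unit comparable to $\mathrm{OPT}$, fixed in Algorithm 1.

A worker is *eligible* if its empirical mean is at most $2/\varepsilon$. Its *kind* is the vector of empirical probabilities of the events $\lceil X_i/\Delta\rceil=y$, for $1\le y\le T/\Delta$, rounded down to multiples of $\varepsilon\Delta/(MT(T+1))$. The number of kinds is bounded by a constant.

The server's first move selects $d\in\{\varepsilon,2\varepsilon,\dots\}\cap(0,2]$ and starts the corresponding windows. It then acts at the grid times $0,\Delta,2\Delta,\dots$, where it has three types of move:

- Name a kind and launch an extra on its lowest-numbered free eligible worker. This is allowed at most $M$ times.
- Wait until the next grid time.
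- Stop launching extras. This is compulsory by time $2/\varepsilon$.

An extra is considered to end at the first grid time at or after its completion. A worker is *free* when its window work and its extras have ended. Let $\Gamma$ be the maximum of $d$, the stopping time, and the end times of the extras. The loss is

$$\min\{\Gamma,T\}+\mathbf 1\{W+\#\text{extras}<B\}.$$

The game has many states, but the numbers of moves and actions are bounded by constants. Sparse sampling therefore plays it within $\varepsilon$ of optimally with a constant number of simulations (Lemma D.5).

### 4.4 Deadline Task Allocation Algorithm

> **Algorithm 1: DTA**
>
> **Input:** $B$, the parameters $(\varepsilon,\beta,\tau)$, and $r\ge2$ samples from each worker.
>
> 1. Round all durations up to integer powers of $\rho$. During a round, treat a worker as busy until its rounded duration has elapsed. Let $\hat\nu_i$ be the empirical law of the rounded samples.
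> 2. Find a minimizer $\hat I$ of the empirical proxy $\hat\Theta$. Take $2\hat\Theta(\hat I)$ as the unit of time.
> 3. For each candidate $d$, select margins as in Section 4.2. Estimate each term of $Q$ from $r$ simulations under $\hat\nu_i$.
> 4. Play the residual game by sparse sampling under $(\hat\nu_i)$. Make the stop move if the observed history is impossible under these laws. Suppress all launches after the $B$-th.
> 5. If tasks remain after the stop move and the end of all running work, finish them with LTA$(\hat I)$.

Lines 1–3 are preprocessing. Lines 4–5 execute one round, in which exactly $B$ tasks are launched and completed.

### 4.5 Upper Bound on the Total Computation Time

**Theorem 4.2** (Proof in Appendix C.1). *Suppose Assumption 3.1 holds. There is a quantity $P=f(\varepsilon,\beta,\tau)\,(nB)^{O(1)}$ such that, with probability at least $1-P/r$ over the samples and preprocessing, the resulting policy satisfies*

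$$\mathbb E[C^{\mathrm{DTA}}]\le(1+O(\varepsilon))\,\mathrm{OPT}.$$

*Preprocessing takes at most $Pr\ln r$ arithmetic operations, and a round takes at most $P\ln r$.*

For IFRA workers, $f$ depends on $\varepsilon$ alone. The sample size does not depend on the ratios between the workers' means.

To learn online, put $r_k=\lceil\sqrt k\rceil+1$. If some worker has supplied fewer than $r_k$ exploration samples before round $k$, give it the whole round and record the durations. Otherwise run DTA with $r_k$ exploration samples from each worker. This schedule wastes no task and does not use the horizon.

**Corollary 4.3** (Proof in Appendix C.2). *Under Assumption 3.1, this learner satisfies, for every $K$,*

$$\mathcal C_K\le(1+O(\varepsilon))\,K\cdot\mathrm{OPT}+P'\sqrt K\,\max_i\mu_i,$$

*where $P'=f'(\varepsilon,\beta,\tau)\,(nB)^{O(1)}$.*

## 5 Theoretical Results

The following theorem explains why a bounded number of extras suffices. If any policy has even a small chance of meeting a deadline, then suitable windows very likely collect almost the whole batch at nearly the same time.

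**Theorem 5.1** (Proof in Appendix B). *Under Assumption 3.1, there are constants $\lambda_0\in(0,\tau/8]$ and $M_0$ with the following property. Let $d>0$ and $0<\lambda\le\lambda_0$, and let the margins satisfy $q_i(8\lambda)\le x_i\le q_i(\lambda)$.*

*(a) We have $Q\le8\lambda nB$. For every integer $j\ge0$,*

$$\mathbb P\bigl(\max_iZ_i>\rho^{1+j}d\bigr)\le\varepsilon^{2j}Q.$$

*(b) If some policy satisfies $\mathbb P(C\le d)\ge\varepsilon$, then for every $M\ge2M_0$,*

$$\mathbb P(W<B-M)\le\frac\varepsilon2+\frac2\varepsilon\exp\Bigl(-\lambda(M-2M_0)-\frac{\varepsilon Q}{64}\Bigr).$$

The two terms in the exponent correspond to the two ways the selection of margins can end. If it reaches level $0$, the first term is large. If it stops earlier, the risk is large and so is the second term. In both cases the risk is at most $\Lambda+3$, so part (a) keeps the delay small.

**Proof sketch.** Give a policy the reward $e^{s\cdot\#\text{tasks}}$ if every task ends by $d$, and zero otherwise, where $e^s(1-\lambda)=1$. This reward is a product over workers, so coordination cannot raise its optimal expectation. A single worker should launch exactly when its chance of being late is at most $\lambda$. This identifies the windows $w_i=d-q_i(\lambda)$.

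Next, stretch the windows by the factor $\rho$. For a worker that runs few tasks, (R1) makes the gain in its mean count at least proportional to the variance of that count. For small $s$, we obtain

$$\mathbb E\bigl[e^{sN_i(w_i)}\bigr]\,\mathbb E\bigl[e^{-sN_i(v_i)}\bigr]\le1.$$

The right side is one, so multiplying over workers introduces no dependence on $n$. Workers that run many tasks are handled by a second-moment bound. Keeping track of late tasks produces the term in $Q$.

## 6 Limitations

The function $f$ is enormous, and we have not tested DTA experimentally. Assumption 3.1 is incomparable with sub-exponentiality: it admits lognormal laws but, for small $\varepsilon$, excludes two-point laws. It also excludes Pareto tails for small $\varepsilon$. For such laws we prove only Theorem 4.1, and the existence of an approximation scheme remains open. Finally, our policies react to individual completions, as GTA does. Systems that must fix the allocation in advance remain subject to Proposition 1.1.

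## Appendix A: Proofs of Proposition 1.1, Proposition 3.2 and Theorem 4.1

We first record a bound for LTA$(I)$ on at most $B$ tasks. Let $t_*$ be the time of the last launch, and let $k_i$ count the tasks of worker $i$. Every worker in $I$ is busy throughout $[0,t_*)$. Freshness therefore gives $\mu_i\mathbb E k_i\ge\mathbb E t_*$, and summing over $I$ yields

$$\mathbb E t_*\le B\Bigl(\sum_{i\in I}1/\mu_i\Bigr)^{-1}.\tag{1}$$

### A.1 Proof of Proposition 1.1

The common mean lies in $[1/2,1]$. For LTA on all workers, (1) gives $\mathbb E t_*\le2m$. Since $C\le t_*+m$, its expected time is at most $3m$.

Consider a fixed allocation. If some worker receives at least $2m^2$ tasks, then $\mathbb E C\ge m^2$. Otherwise, workers with fewer than $m$ tasks hold at most $mn$ tasks in total. At least $n/(2m)\ge e^{m^2}$ workers must then have $m$ or more tasks. Independently for each of them, the first $m$ tasks all take time $m$ with probability $e^{-m^2}$. Hence $\mathbb E C\ge(1-1/e)m^2$. ∎

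### A.2 Proof of Proposition 3.2

For an IFRA law, $G(\rho x)\le G(x)G(x)^\varepsilon$. The inequality $u^\varepsilon\le1-\varepsilon(1-u)$ gives (R1), and $\tau^\varepsilon=\varepsilon^2$ gives (R2).

Let $\bar\Phi$ be the standard normal tail and put $h=\ln\rho/\sigma_0$. If a lognormal law has $G(x)=\bar\Phi(z)$, then $G(\rho x)\le\bar\Phi(z+h)$. The ratio $\bar\Phi(z+h)/\bar\Phi(z)$ tends to zero as $z\to\infty$, which gives (R2). The function

$$\frac{\bar\Phi(z)-\bar\Phi(z+h)}{\bar\Phi(z)(1-\bar\Phi(z))}$$

is positive and continuous, with limit $1$ at $+\infty$ and limit $\infty$ at $-\infty$. Its infimum is positive, which gives (R1).

Scaling is immediate. For a shift by $b\ge0$, use $\rho x-b\ge\rho(x-b)$ when $x>b$. When $x\le b$, the tail equals one and both conditions hold. ∎

### A.3 Proof of Theorem 4.1

Put $\theta=\max_{i\in I}\theta_i$. If $Y_1,Y_2,\dots$ are the durations under LTA$(I)$, then

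$$C\le t_*+\theta+\sum_j(Y_j-\theta)_+.$$

Each summand has expectation at most $\theta/B$. Together with (1), this gives $\mathbb E C\le\Theta(I)$.

For the other direction, take any policy with $c=\mathbb E C<\infty$. Fix $\gamma>1$, and now put $\theta=\gamma c$ and $I=\{i:\theta_i\le\theta\}$. Mark a task if no task launched before it has duration greater than $\theta$. Let $y_i$ be the expected number of marked tasks on worker $i$.

The total work of any worker is at most $C$. All tasks are marked when $C\le\theta$, and at most one marked task is longer than $\theta$. By freshness, these three facts give

$$\mu_iy_i\le c,\qquad \sum_iy_i\ge B\,\mathbb P(C\le\theta),\qquad \sum_iy_i\,\mathbb E(X_i-\theta)_+\le\mathbb E(C-\theta)_+.$$

For $i\notin I$ we have $\mathbb E(X_i-\theta)_+>\theta/B$. Therefore

$$c\sum_{i\in I}\frac1{\mu_i}\ge\sum_{i\in I}y_i\ge B\Bigl(1-\mathbb P(C>\theta)-\frac{\mathbb E(C-\theta)_+}\theta\Bigr)\ge B\Bigl(1-\frac1\gamma\Bigr).$$

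So $I$ is nonempty and $\Theta(I)\le(2\gamma+\gamma/(\gamma-1))\,c$. Take $\gamma=1+1/\sqrt2$ and the infimum over policies. ∎

## Appendix B: Proof of Theorem 5.1

Take $A$ from Lemma D.1, put $H=10A/\varepsilon$, and take $s_0$ from Lemma D.4. Define

$$M_0=16A/\varepsilon^2,\qquad \lambda_0=\min\{\tau/8,\,s_0/2\}.$$

Let $s=-\ln(1-\lambda)$, so that $\lambda\le s\le s_0$. Let $w_i=d-q_i(\lambda)$, so that $v_i\ge\rho w_i$. Finally, set

$$Q_i=\mathbb P(Z_i>\rho d),\qquad R_i=\mathbb P(S_{i,N_i(w_i)}>d),\qquad g_i=\mathbb E[N_i(v_i)-N_i(w_i)].$$

### B.1 Proof of Part (a)

For $y\ge\rho d$, at most one window task of worker $i$ ends after $y$. Hence

$$\mathbb P(Z_i>y)=\sum_{u=0}^{B-1}\mathbb E\bigl[\mathbf 1\{S_{i,u}\le v_i\}\,G_i(y-S_{i,u})\bigr].\tag{2}$$

For $0\le t\le v_i$ we have $\rho d-t\ge x_i$, so $G_i(\rho d-t)\le8\lambda\le\tau$. This gives $Q\le8\lambda nB$.

Moreover, $\rho^{1+j}d-t\ge\rho^j(\rho d-t)$. Applying (R2) $j$ times in (2) gives $\mathbb P(Z_i>\rho^{1+j}d)\le\varepsilon^{2j}Q_i$. A union bound proves (a).

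For later use, (2) also gives

$$Q_i\le8\lambda\,\mathbb E N_i(v_i),\qquad Q_i\le R_i+8\lambda g_i.\tag{3}$$

For the second bound, the terms with $S_{i,u}\le w_i$ contribute at most $R_i$. The expected number of remaining terms is at most $g_i$.

### B.2 Proof of Part (b)

Call worker $i$ *fast* if $v_i\ge H\mu_i$, and *slow* otherwise. In the given policy, call a launch *counted* if its worker is slow, or if its worker $i$ is fast and it occurs after time $w_i$. Let $\kappa$ be the number of counted launches.

**Step 1: a bound for every policy.** We claim that

$$\mathbb E\bigl[e^{s\kappa}\mathbf 1\{C\le d\}\bigr]\le\prod_{i\text{ slow}}\Psi_i,\qquad \Psi_i=\mathbb E\bigl[e^{sN_i(w_i)}\mathbf 1\{S_{i,N_i(w_i)}\le d\}\bigr].\tag{4}$$

Put $\chi(t)=\mathbf 1\{t\le d\}$ for $t\ge0$. Since $e^s(1-\lambda)=1$, the definition of $w_i$ gives

$$e^s\,\mathbb E\chi(t+X_i)\ge\chi(t)\ \text{ if }t\le w_i,\qquad e^s\,\mathbb E\chi(t+X_i)\le\chi(t)\ \text{ if }t>w_i.\tag{5}$$

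For a slow worker, define

$$\psi_i^0=\chi,\qquad \psi_i^{k+1}(t)=\max\bigl\{\chi(t),\,e^s\,\mathbb E\psi_i^k(t+X_i)\bigr\}.$$

These functions are nonincreasing in $t$ and nondecreasing in $k$. By (5) and induction, $\psi_i^k(t)=\chi(t)$ for $t>w_i$, while the second term attains the maximum for $t\le w_i$. Unrolling the recursion gives

$$\psi_i^k(0)=\mathbb E\bigl[e^{sU}\chi(S_{i,U})\bigr],\qquad U=\min\{N_i(w_i),k\}.$$

Lemma D.4 gives $\mathbb E e^{sN_i(w_i)}\le2$. By dominated convergence, the limit $\psi_i=\lim_k\psi_i^k$ has $\psi_i(0)=\Psi_i$. The limit is nonincreasing, is at least $\chi$, and satisfies $e^s\,\mathbb E\psi_i(t+X_i)\le\psi_i(t)$. For a fast worker, set $\psi_i=\chi$.

Among the first $j$ launches, let $\kappa_j$ be the number counted. Let $t_{i,j}$ be the completion time of the last of these $j$ tasks given to worker $i$, or zero if there is none. Then

$$e^{s\kappa_j}\prod_i\psi_i(t_{i,j}),\qquad j=0,\dots,B,$$

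is a supermartingale. Indeed, launch $j+1$ occurs on some worker $i$ at a time $t\ge t_{i,j}$. By freshness, the new factor for that worker, including $e^s$ if the launch is counted, has conditional expectation at most $\psi_i(t)\le\psi_i(t_{i,j})$. For counted launches on fast workers, this is (5).

On $\{C\le d\}$, the final value is at least $e^{s\kappa}$. This proves (4).

**Step 2: fast workers.** Define

$$V=\sum_{i\text{ fast}}\frac{v_i}{\mu_i},\qquad F=\sum_{i\text{ fast}}N_i(v_i/\rho),\qquad F^+=\sum_{i\text{ fast}}N_i(v_i).$$

There are at most $V/H$ fast workers. Lemma D.3 gives

$$\mathbb E F\le V/\rho+\varepsilon V/10\le(1-0.8\varepsilon)V,\qquad V\le\mathbb E F^+\le2V,$$

and bounds both variances by $8AV$. Since $(\varepsilon V/4+M_0)^2\ge\varepsilon VM_0$, Chebyshev's inequality shows that each of the events

$$F\le(1-\varepsilon/2)V+M_0,\qquad F^+\ge(1-\varepsilon/4)V-M_0\tag{6}$$

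has probability at least $1-\varepsilon/2$.

No policy can start the $u$-th task of worker $i$ before time $S_{i,u-1}$. So at most $F$ launches are uncounted, and $\kappa\ge B-F$. Put $b=B-(1-\varepsilon/2)V-M_0$. By the hypothesis and (6), the event $\{C\le d,\ \kappa\ge b\}$ has probability at least $\varepsilon/2$. Thus (4) gives

$$e^{sb}\le\frac2\varepsilon\prod_{i\text{ slow}}\Psi_i.\tag{7}$$

**Step 3: slow workers.** Suppose that $W<B-M$ and that the second event in (6) holds. Then no worker reaches the cap $B$, and

$$\sum_{i\text{ slow}}N_i(v_i)<b':=b-(M-2M_0)-\varepsilon V/4.$$

By independence and Markov's inequality, this last event has probability at most $e^{sb'}\prod_{i\text{ slow}}\mathbb E e^{-sN_i(v_i)}$. By (7) and Lemma D.4, that quantity is at most

$$\frac2\varepsilon\exp\Bigl(-s(M-2M_0)-\frac{s\varepsilon V}4-\sum_{i\text{ slow}}\frac{sg_i+R_i}2\Bigr).$$

Finally, (3) and $s\ge\lambda$ give

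$$\frac{s\varepsilon V}4\ge\frac\varepsilon{64}\sum_{i\text{ fast}}Q_i,\qquad \frac{sg_i+R_i}2\ge\frac{Q_i}{16}.$$

Adding the probability that the second event in (6) fails proves (b). ∎

## Appendix C: Proofs of Theorem 4.2 and Corollary 4.3

### C.1 Proof of Theorem 4.2

**Step 1: rounding.** Let $X'$ be $X$ rounded up to a power of $\rho$. Its tail at $x$ equals $G$ at the largest power of $\rho$ not exceeding $x$. Hence Assumption 3.1 holds for $X'$ with the same parameters.

Rounding multiplies $\mathrm{OPT}$ by at most $\rho$. To see this, run any policy on a clock slowed by the factor $\rho$. After observing $X'$, draw $X$ from its conditional law and report the completion at age $\rho X\ge X'$. We may therefore work with the rounded laws from now on.

**Step 2: the good event.** Define

$$D_i=\sum_x|\hat\nu_i(x)-\nu_i(x)|\,(1+x/\mu_i),\qquad \zeta=\min\Bigl\{\lambda_J,\ \frac1{100nB},\ \frac\varepsilon{(T+1)(nB+M)}\Bigr\}.$$

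Minkowski's inequality and Lemma D.1 give $(\mathbb E D_i^2)^{1/2}\le A/\sqrt r$.

Let $\mathcal G$ be the event that every $D_i\le\zeta$ and that every simulated probability in line 3 is within $1/(2n)$ of its value under $\hat\nu_i$. By Chebyshev's inequality and a union bound, $\mathbb P(\mathcal G^c)\le P/r$ for a suitable $P$ of the stated form. Fix an outcome in $\mathcal G$. It has three consequences.

First, $\theta_i\ge\mu_i/2$, and the function $\theta\mapsto\theta/B-\mathbb E(X_i-\theta)_+$ has slope at least $1/B$. Therefore $|\hat\theta_i-\theta_i|\le B\zeta\mu_i\le\theta_i/50$. Also $|\hat\mu_i-\mu_i|\le\zeta\mu_i$. So $\hat\Theta(I)$ is within two percent of $\Theta(I)$ for every $I$. In the chosen unit, Theorem 4.1 gives

$$1/12\le\mathrm{OPT}\le\Theta(\hat I)\le1.\tag{8}$$

Second, $q_i(3\lambda_j)\le\hat q_i(2\lambda_j)\le q_i(\lambda_j)$. Thus each vector in the chain meets the margin condition of Theorem 5.1 with $\lambda=\lambda_j$, where $j$ is the largest level it uses.

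Third, $Z_i$ depends on at most $B$ durations, so every estimated risk is within $nB\zeta+1/2\le1$ of the true risk. A play of the game uses at most $nB+M$ durations. By coupling, the expected loss of any strategy differs by at most $\varepsilon$ between the true and empirical laws.

**Step 3: the selected windows.** Fix a candidate $d$. The first vector in the chain has $Q\le1$, by Theorem 5.1(a). Consecutive vectors differ in one worker, so their risks differ by at most one. The selected vector therefore has $Q\le\Lambda+3$, and it has either $Q\ge\Lambda$ or $\lambda=\lambda_0$.

By Theorem 5.1(a), for every candidate $d$,

$$\mathbb E(\max_iZ_i-d)_+\le\varepsilon d+\sum_{j\ge0}\varepsilon\rho^{1+j}d\,\min\{1,(\Lambda+3)\varepsilon^{2j}\}=O(\varepsilon).\tag{9}$$

Choose a policy $\pi^*$ whose completion time satisfies $\mathbb E C^*\le\mathrm{OPT}+\varepsilon$. Let $d_0$ be the least number with $\mathbb P(C^*\le d_0)\ge\varepsilon$. Then $\mathbb P(C^*<d_0)\le\varepsilon$, so $d_0\le\mathbb E C^*/(1-\varepsilon)$. Rounding $d_0$ up to a multiple of $\varepsilon$ gives a candidate $d^*$ with

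$$\mathbb E\max\{d^*,C^*\}\le\mathbb E C^*+\varepsilon d_0+\varepsilon\le\mathrm{OPT}+O(\varepsilon).\tag{10}$$

For $d^*$, the exponent in Theorem 5.1(b) is at most $-4/\varepsilon$, by the choice of $M$ and $\Lambda$. Hence

$$\mathbb P(W<B-M)\le\varepsilon.\tag{11}$$

**Step 4: a good strategy that names workers.** For the moment, let the server name individual eligible workers. It chooses $d^*$ and simulates $\pi^*$ on a clock that never runs faster than real time.

Suppose that $\pi^*$ launches the $u$-th task of worker $i$ at simulated time $t$. Then $t\ge S_{i,u-1}$, and there are two cases.

- If $S_{i,u-1}\le v_i$, the window has already launched this task. Its completion is observed no later than the simulation needs it.
- Otherwise, freeze the simulated clock and launch the task as an extra at the next grid time. Restart the clock one grid step after that launch.

In the second case, the server need only observe $\lceil X/\Delta\rceil$. When the extra ends, it draws $X$ from its conditional law and uses this value in the simulation. The additional frozen step ensures that this happens no later than the simulated completion. So the simulation has the law of $\pi^*$, and every worker requested for an extra is free. The total lag is at most $2M\Delta=2\varepsilon$.

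Stop at the first grid time by which one of the following has occurred:

1. The simulation has ended.
2. The server has launched $M$ extras.
3. The simulated clock has reached $1/\varepsilon$.
4. The simulation has requested an extra on an ineligible worker.

In case 1, all $B$ tasks of $\pi^*$ have been launched. In case 2, a shortfall requires $W<B-M$, which is covered by (11). Case 3 has probability at most $\varepsilon\,\mathbb E C^*$, by Markov's inequality. The same bound holds for case 4. Indeed, an ineligible worker has $\mu_i>1/\varepsilon$, and the first task that $\pi^*$ gives to such a worker lasts at most $C^*$.

Extend the simulation to its end for the purpose of analysis. Then $\Gamma\le\max\{d^*,C^*\}+3\varepsilon$. By (10), this strategy has expected loss at most $\mathrm{OPT}+O(\varepsilon)$. By Step 2, the same holds under the empirical laws.

**Step 5: naming kinds suffices.** The game depends on an extra's duration only through $\lceil X/\Delta\rceil$, with all values above $T/\Delta$ identified. For two workers of the same kind, the empirical laws of this variable are within total variation distance $\varepsilon/(M(T+1))$. Replacing them by one representative law per kind, for extras only, changes the expected loss of any strategy by at most $\varepsilon$.

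After this replacement, the extras of each kind have i.i.d. durations, independent of the windows. The number of free workers of a kind equals the number whose window work has ended, minus the number of running extras of that kind. This number does not depend on which free workers received the extras. A strategy that names workers can therefore be imitated exactly by one that names kinds.

Undoing the replacement shows that the empirical game has optimal value at most $\mathrm{OPT}+O(\varepsilon)$. By Lemma D.5 and Step 2, the strategy in line 4 has true expected loss at most $\mathrm{OPT}+O(\varepsilon)$.

**Step 6: from the loss to the completion time.** The real round agrees with the game until the $B$-th launch. Suppressing later launches cannot lengthen it. If there is a shortfall, LTA$(\hat I)$ adds at most one unit of expected time by (8), which the indicator in the loss pays for. Since $\Gamma\ge d$,

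$$\mathbb E C^{\mathrm{DTA}}\le\mathbb E[\text{loss}]+\mathbb E(\Gamma-T)_++\mathbb E(\max_iZ_i-d)_+.$$

The last term is $O(\varepsilon)$ by (9). For the middle term, $2/\varepsilon+\Delta\le T/2$, so $(\Gamma-T)_+$ is at most the sum of $X\mathbf 1\{X>T/2\}$ over the extras. Eligible workers have $\mu_i\le3/\varepsilon$. Lemma D.1 then gives

$$\mathbb E(\Gamma-T)_+\le M\cdot\frac{2A(3/\varepsilon)^2}T\le\varepsilon.$$

Thus $\mathbb E C^{\mathrm{DTA}}\le\mathrm{OPT}+O(\varepsilon)$, and (8) makes this a multiplicative bound.

**Running time.** Preprocessing sorts the samples and simulates $r$ runs of at most $B$ tasks for each worker, level and deadline. A transition of the game is sampled by drawing the running tasks conditionally on their ages and drawing later tasks afresh. With sorted samples, this costs $O((nB+M)\ln r)$ operations. A round uses a constant number of such transitions. ∎

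### C.2 Proof of Corollary 4.3

The exploration schedule is deterministic, so its samples are i.i.d. Each worker runs at most $r_K+B$ exploration tasks. Their total expected duration is at most $n(r_K+B)\max_i\mu_i$.

In any other round $k$, Theorem 4.2 applies on $\mathcal G$. On every outcome, the round consists of $B$ rounded tasks and at most $O(1/\varepsilon)$ time units with no task running. Since $\hat\theta_1\le B\hat\mu_1$, the unit is at most $6B\hat\mu_1\le6B\rho(1+D_1)\max_i\mu_i$. By the Cauchy–Schwarz inequality,

$$\mathbb E\bigl[(1+D_1)\mathbf 1_{\mathcal G^c}\bigr]\le\frac{P+A\sqrt P}{r_k}.$$

So $\mathcal G^c$ contributes at most a constant times $(nB)^{O(1)}\max_i\mu_i/r_k$ to round $k$. Summing with $\sum_{k\le K}1/r_k\le2\sqrt K$ completes the proof. ∎

## Appendix D: Technical Lemmas

In Lemmas D.1–D.4, $X$ has mean $\mu$ and satisfies Assumption 3.1. We omit the worker index.

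**Lemma D.1.** *There is a constant $A\ge1$ such that $\mathbb E X^2\le A\mu^2$. If the law $\nu$ is supported on powers of $\rho$, then also $\sum_x\sqrt{\nu(x)}\,(1+x/\mu)\le A$.*

*Proof.* Let $m=q(1/2)$, so that $0<m\le2\mu$. For $x\ge m$, (R1) gives $G(\rho x)\le(1-\beta/2)G(x)$. Hence $G(\rho^{j_0}m)\le\tau$ for a constant $j_0$. Then (R2) gives $G(\rho^{j_0+j}m)\le\varepsilon^{2j}$ for $j\ge0$.

For $x<m$, (R1) gives $1-G(\rho x)\ge(1+\beta/2)(1-G(x))$. Hence $\mathbb P(X\le\rho^{-j}m)\le(1+\beta/2)^{-j}$. Since $\rho\varepsilon<1$, both claims follow by summing geometric series. ∎

**Lemma D.2.** *For every $k\ge0$ and $w\ge0$,*

$$\mathbb P(S_k>\rho w)\le\mathbb P(S_k>w)-\beta\,\mathbb P(S_k>w)\,\mathbb P(S_k\le w).$$

*Proof.* Let $\phi(u)=u-\beta u(1-u)$. This function is increasing on $[0,1]$, and there

$$|\phi(u)-\phi(u')|=|u-u'|\,(1-\beta+\beta(u+u'))\ge(u-u')^2.$$

Let $X'$ be an independent copy of $X$. By (R1), $X/\rho$ is stochastically dominated by the variable that equals $\min\{X,X'\}$ with probability $\beta$, and $X$ otherwise. For any nondecreasing $h$ with values in $[0,1]$, it follows that

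$$\begin{aligned}\mathbb E\phi(h(X/\rho))&\le\mathbb E\phi(h(X))-\frac\beta2\,\mathbb E\bigl|\phi(h(X))-\phi(h(X'))\bigr|\\&\le\mathbb E\phi(h(X))-\beta\operatorname{Var}h(X)=\phi(\mathbb E h(X)).\end{aligned}$$

Apply this inequality one coordinate at a time to $h(x_1,\dots,x_k)=\mathbf 1\{\sum_ux_u>w\}$. Partial expectations of $h$ remain nondecreasing. Since $\phi(0)=0$ and $\phi(1)=1$, we obtain $\mathbb P(S_k>\rho w)\le\phi(\mathbb P(S_k>w))$. ∎

**Lemma D.3.** *For $t\ge0$, we have $t/\mu\le\mathbb E N(t)\le t/\mu+A$ and $\operatorname{Var}N(t)\le4A\,\mathbb E N(t)$.*

*Proof.* Write $N=N(t)=\min\{k:S_k>t\}$. Wald's identity gives $\mathbb E S_N=\mu\,\mathbb E N$. Lorden's inequality (1970) states that $\mathbb E(S_N-t)\le\mathbb E X^2/\mu$. Together they bound the mean.

Wald's second identity gives $\mathbb E(S_N-\mu N)^2=\operatorname{Var}(X)\,\mathbb E N$. Also $(S_N-t)^2\le\sum_{u\le N}(X^{(u)})^2$, whose expectation is $\mathbb E X^2\,\mathbb E N$. Hence $\mathbb E(\mu N-t)^2\le4A\mu^2\,\mathbb E N$. ∎

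**Lemma D.4.** *Let $H=10A/\varepsilon$. There is a constant $s_0>0$ with the following property. Suppose that $\rho w\le v<H\mu$ and $0<s\le s_0$. Put $g=\mathbb E[N(v)-N(w)]$ and $R=\mathbb P(S_{N(w)}>d)$. Then $\mathbb E e^{sN(w)}\le2$, and*

$$\mathbb E\bigl[e^{sN(w)}\mathbf 1\{S_{N(w)}\le d\}\bigr]\,\mathbb E e^{-sN(v)}\le e^{-(sg+R)/2}.$$

*Proof.* We have $N(w)\le N(v)\le\bar N:=N(H\mu)$. The Paley–Zygmund inequality gives $\mathbb P(X>\mu/2)\ge1/(4A)$. So $\bar N$ is dominated by the number of trials needed for $\lceil2H\rceil$ successes of that probability. There is therefore a constant $s_1>0$ such that $\mathbb E e^{s_1\bar N}\le2$ and $\mathbb E[\bar N^2e^{s_1\bar N}]$ is bounded by a constant.

Let $m$ be an integer median of $N(w)$, so that $m\le2\mathbb E\bar N$. For some constant $A_1$ and both choices $Y\in\{N(w),N(v)\}$,

$$\mathbb E\bigl[(Y-m)^2e^{s_1|Y-m|}\bigr]\le A_1\,\mathbb P(Y\ne m).\tag{12}$$

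Indeed, on $\{Y<m\}$ the difference is at most $m$. The event $\{Y>m\}$ is determined by the first $m$ durations. Conditionally on it, $Y-m$ is dominated by a fresh copy of $\bar N$.

Let $p=\mathbb P(N(w)\ne m)$. Then $\mathbb P(N(v)\ne m)\le p+g$. If $w<0$, then $p=0$. If $w\ge0$, Lemma D.2 gives

$$g=\sum_{k\ge0}\bigl(\mathbb P(S_k>w)-\mathbb P(S_k>v)\bigr)\ge\beta\sum_{k\ge0}\mathbb P(N(w)\le k)\,\mathbb P(N(w)>k)\ge\frac{\beta p}2,$$

where the last step keeps the terms $k=m-1$ and $k=m$. In both cases $p\le2g/\beta$.

Now use $e^x\le1+x+x^2e^{|x|}$ and (12). For $s\le s_0:=\min\{s_1,\beta/(10A_1)\}$,

$$\mathbb E e^{s(N(w)-m)}\;\mathbb E e^{-s(N(v)-m)}\le\exp\bigl(-sg+s^2A_1(2p+g)\bigr)\le e^{-sg/2}.$$

Finally, since $\mathbb E e^{sN(w)}\le2$,

$$\mathbb E\bigl[e^{sN(w)}\mathbf 1\{S_{N(w)}\le d\}\bigr]\le\mathbb E e^{sN(w)}-R\le e^{-R/2}\,\mathbb E e^{sN(w)}.$$

Combining the last two displays proves the claim. ∎

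The last lemma is a finite-horizon form of the result of Kearns, Mansour and Ng (2002). We include its short proof.

**Lemma D.5.** *Consider a Markov decision problem with at most $h$ moves, at most $b$ actions per move, and a terminal loss in $[0,L]$. Given a simulator of its transitions, some randomized strategy has expected loss within $\varepsilon$ of the optimum and uses a number of simulator calls depending only on $(h,b,L,\varepsilon)$.*

*Proof.* At a nonterminal state, draw $m$ successors for each action, estimate their values recursively, and average the estimates. Estimate the value of the state by the least average. At a terminal state, return its loss.

Let $e_j$ be the supremum, over states with at most $j$ moves left, of the expected largest error among the action estimates. Then $e_0=0$ and $e_j\le b(e_{j-1}+L/\sqrt m)$. Choose $m$ so that $e_h\le\varepsilon/(2h)$.

At each move, compute fresh estimates and take the action with the least one. Its optimal continuation value exceeds the value of the current state by at most $2e_h$ in expectation. Summing over at most $h$ moves bounds the excess loss by $\varepsilon$. ∎
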